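# Strongly Explicit Non-Adaptive Learning of a Hidden Hypergraph with Asymptotically Optimal Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-adaptive learning of a Sperner hypergraph with $n$ vertices and at most $s$ edges, each of size at most $r<s$, when an adversary falsifies a fraction of the answers to edge-detecting queries. Put $d=r+s$, $N=d\binom dr/\log\binom dr$ and $p=r^r(s-1)^{s-1}/(d-1)^{d-1}$. For large $n$, a deterministic algorithm needs $\Omega(N\log n)$ queries and corrects at most a $(1+o(1))p/2$ fraction of errors. For every fixed $\epsilon>0$ we give a deterministic algorithm that asks $N^{1+o(1)}\log n$ queries and corrects a $(1-\epsilon)p/2$ fraction of errors. Any bit of any query can be computed in time $poly(\log N,\log n)$, and the hypergraph is recovered from the answers in time $poly(N,\log n)$, with no preprocessing. This improves the algorithm of Abasi (MFCS 2018) in the number of queries, in the error fraction, and exponentially in the dependence of the decoding time on $n$.

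**Keywords and phrases** Hidden Hypergraph, Monotone DNF, Group Testing, Adversarial Errors, Cover Free Family, Strongly Explicit Construction

## 1 Introduction

In group testing, at most $s$ out of $n$ items are defective, and a test reveals whether a chosen pool contains one of them. In Torney's complex model [27], a pool is positive when it contains one of at most $s$ unknown sets. Each set has at most $r$ items, and none contains another. The sets can be viewed as the edges of a hidden hypergraph, or as the terms of a monotone DNF (an $s$-term $r$-MDNF). We work with the DNF view.

The motivating experiments in chemistry and biology are slow and unreliable. One therefore wants all tests to be fixed in advance, and the reconstruction to survive a fraction of wrong outcomes. Throughout the paper $1\le r<s$, $d=r+s\le n$, and

$$N=\frac{d\binom dr}{\log\binom dr},\qquad \rho=\frac r{d-1}\le\frac12,\qquad p=\rho^r(1-\rho)^{s-1}=\Theta\left(\frac1{\sqrt r\binom dr}\right).$$

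For large $n$, the bound of Stinson, Wei and Zhu [25] shows that $\Omega(N\log n)$ queries are necessary even without errors. Abasi, Bshouty and Mazzawi [2], using the cover free families of Bshouty and Gabizon [8], gave a deterministic polynomial time algorithm with $N^{1+o(1)}\log n$ error-free queries. Abasi [1] considered a fraction $\alpha$ of errors. The main theorem of [1] gives a deterministic algorithm with

$$O\left(r^{11}(4s)^{r+7}\log n\right)\text{ queries},\qquad \alpha=\Omega\left(\frac1{r^{r+1}\binom dr}\right),\qquad\text{time }(n\log n)\,poly(s^r).$$

Both algorithms spend time at least linear in $n$. Bui, Kuribayashi, Cheraghchi and Echizen [9] decode faster, given an error-tolerant cover free family as a component.

Sublinear decoding is well studied for $r=1$ [10, 11, 16, 19]. There, the designs with $O(s^2\log n)$ tests are random or take $poly(n)$ time to build [22]. The design of Kautz and Singleton [18] is *strongly explicit*, meaning that each entry can be computed quickly on its own, but it has $O(s^2\log_s^2n)$ tests. For constant $r$, Bshouty [6] gave locally explicit cover free families of size $O(s^{r+3}\log n/\log s)$, and of size $O(s^{r+2}\log n/\log s)$ for infinitely many $n$.

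We obtain almost optimal query complexity, asymptotically optimal error tolerance, strong explicitness and sublinear decoding together. Let $\Psi$ stand for any factor of the form

$$\Psi=2^{O\left(\sqrt r\log^4(2r)+\sqrt{\log s\log\log s}\right)}.$$

This is $N^{o(1)}$ as $d\to\infty$. For every fixed $\epsilon>0$, Theorem 17 gives a deterministic, strongly explicit algorithm with

$$N\Psi\log n\text{ queries},\qquad\alpha=(1-\epsilon)\frac p2,\qquad\text{decoding time }poly(N,\log n).$$

The number of queries is $O(s^{r+2}\log n)$ for all $r<s$. The error fraction exceeds the guarantee of [1] by a factor of order $r^{r+1/2}$, and the constant $1/2$ is best possible when $n/d^2\to\infty$ (Lemma 1). We do not match the size $O(N\sqrt r\log N\log n)$ of a random design, and our decoder is polynomial rather than linear in the number of queries.

Section 2 contains definitions, lower bounds and the results we quote. Section 3 constructs dense cover free families. Section 4 uses them to select the target from a list of candidate terms. Section 5 reduces the search for variables to a small universe, and Section 6 completes the algorithm.

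### 1.1 Graphs and constant $r$

For constant $r$ we ask $s^{r+1+o(1)}\log n$ queries, compared with $O(s^{r+7}\log n)$ in [1]. The exponent $r+1$ is optimal for large $n$. For graphs this gives $s^{3+o(1)}\log n$ queries and an error fraction arbitrarily close to $p/2\sim 2/(es)^2$. Cover free families of size $O(s^{r+1}\log n)$ were known for constant $r$, with construction time at least linear in $n$ [7].

### 1.2 Overview of the ideas

The best error tolerance comes from queries that look like independent bits of bias $\rho$. We imitate these with small *relative* error, using a tree of hash functions in the style of Nisan's generator [20]. Each node of the tree gets only slightly more bits than the information it has to supply.

This suffices when $s\le poly(r)$. For larger $s$ we cannot afford to lose any power of $s$. We then first restrict each query to a block, defined by polynomial equations, in which only $poly(r)$ terms survive on average. The seed that separates the variables also randomizes the equations. This is possible because every prefix of our hash value depends only on a prefix of the seed.

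Near the threshold $p/2$, the adversary could erase a term from any small group of queries reserved for decoding. So every query has to take part in decoding. We decode each seed in a universe of size $poly(s)$, recover the names of the variables with a list-recoverable code, and test the resulting candidates against all the answers. The use of list recovery follows [10, 16, 19].

## 2 Definitions and Preliminary Results

Logarithms are to base 2. Fix $0<\epsilon<1$ and a sufficiently small rational constant $\delta\le\epsilon/100$. Implicit constants may depend on $\epsilon$. We use $\log(1/p)=\Theta(\log N)=\Theta(r\log(d/r))$, and

$$\rho^re^{-r}\le p\le\rho^re^{-r+r^2/s}.\tag{1}$$

The first inequality follows from $(1-\rho)^{-1}=1+r/(s-1)$, and the second from $\rho(s-1)=r(1-\rho)$.

### 2.1 Monotone Boolean Functions

We identify an assignment with its set of ones, and a term with its set of variables. The target $f$ is written in reduced form, so no term contains another. A set $T$ is an *implicant* if $f(T)=1$. A variable is *relevant* if it occurs in a term.

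Let $k=\lceil\log(n+r)\rceil$. We name the variables by vectors of $\mathbb F_2^k$. The unused names, of which there are at least $r$, are irrelevant dummy variables and are dropped when a query is asked. For a bit string $j$ and an element $\zeta$ of a field of characteristic 2, $j(\zeta)$ is the value at $\zeta$ of the polynomial with coefficient vector $j$.

### 2.2 Learning with Errors

A non-adaptive algorithm fixes a list of $m$ queries, counted with multiplicity. It is *$\alpha$-error tolerant* if it outputs $f$ whenever at most $\alpha m$ answers are wrong. The list is *strongly explicit* if bit $j$ of query $i$ can be computed deterministically in time $poly(\log N,\log n)$.

The following lemma is a Plotkin-type averaging argument.

▶ **Lemma 1.** *Suppose a deterministic non-adaptive algorithm asks $m$ queries and corrects any $z$ errors. If $n>d^2$, then $z/m<p/(2(1-d^2/n))$. If $n$ is large in terms of $d$, then $m=\Omega(N\log n)$.*

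**Proof.** Take disjoint sets $T,Z$ of sizes $r$ and $s-1$. Let $g=\bigvee_{j\in Z}x_j$ and $f=g\vee T$. These functions differ exactly on the queries that contain $T$ and avoid $Z$, so there must be more than $2z$ such queries. For random $T,Z$, a query with $w$ ones has this property with probability at most

$$\frac{w^r(n-w)^{s-1}}{n(n-1)\cdots(n-d+2)}\le\frac p{1-d^2/n}.$$

This proves the first claim. The queries also form a cover free family with parameters $(s-1,r)$, so the second claim is the bound of [25]. ◀

### 2.3 Dense Cover Free Families and Known Tools

A *family* is a multiset of sets, called *rows*. A *pattern* is a pair $(R,Z)$ of disjoint sets. A row *matches* it if the row contains $R$ and avoids $Z$. The *mass* of a collection of rows is its fraction of the family, and $\mu_{\mathcal A}(R,Z)$ is the mass of the rows of $\mathcal A$ that match $(R,Z)$.

▶ **Definition 2.** Following [1], a family $\mathcal A$ is an $(s,r)$-*dense cover free family* (DCFF) of density $\pi$ if $\mu_{\mathcal A}(R,Z)\ge\pi$ whenever $|R|\le r$ and $|Z|\le s$. We call $\mathcal A$ *tight* if it is

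- an $(s-1,r)$-DCFF and an $(s,r-1)$-DCFF of density $(1-\epsilon/2)p$, and
- an $(s,r)$-DCFF of density $(1-\epsilon/2)p/2$.

▶ **Lemma 3** (known results). *There is a constant $\xi$, a power of $1/2$, for which the following hold. All maps are computable in polynomial time.*

(a) *([17], with repetition and padding.) For every $M\ge k/\xi$ there is a linear code $\mathbb F_2^k\to\mathbb F_2^M$ of relative distance greater than $4\xi$.*

(b) *([15].) For $\kappa\le\nu$ there is an extractor on $\{0,1\}^\nu$ with $\nu^{O(1)}$ seeds and at least $\kappa/2$ output bits, whose output is $\xi$-close to uniform on every source of min-entropy $\kappa$.*

(c) *([26].) For $\kappa\le\nu$ there is a disperser on $\{0,1\}^\nu$ with $\nu^{O(1)}$ seeds and a range of size at least $2^\kappa/\nu^{O(1)}$, such that any $2^\kappa$ inputs reach at least a $1-\xi$ fraction of the range.*

(d) *([13].) On every set whose size is a perfect square there are eight permutations whose average has operator norm at most $0.9$ on functions of mean zero.*

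(e) *([5].) If $t\ge4$ is even and $X$ is a sum of $t$-wise independent $[0,1]$-valued variables, then $\Pr[|X-EX|\ge a]\le8((tEX+t^2)/a^2)^{t/2}$.*

In characteristic 2, irreducible polynomials and roots of polynomials can be found in deterministic polynomial time [24, 28].

## 3 Strongly Explicit Dense Cover Free Family Constructions

We give two constructions of tight families. The first is for $s<(r/\delta)^6$ and the second is for $s\ge(r/\delta)^6$.

### 3.1 Building Blocks

The first lemma combines distance amplification [4] with the high min-entropy extraction technique of [14, 23].

▶ **Lemma 4.** *For $k,t\ge2$ there are a power of two $A\le kt^{O(1)}$, a number $D=t^{O(1)}$, and linear maps $C_x:\mathbb F_2^k\to\mathbb F_2^D$ for $x\in[A2^t]$, computable in time $poly(k,t)$, such that any two distinct inputs agree under fewer than $A$ of the maps.*

**Proof.** Let $\nu=ct$ for a large constant $c$. If $k\le2^\nu$, take $k\le A<2k$ and $C_x(j)=j(x)$ over the field of size $A2^t$.

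Otherwise, take on $\{0,1\}^\nu$ the extractor for min-entropy $\nu-t-1$, and the disperser for sets of size $\xi2^{\nu-t-1}$. Let $[M]$ be the range of the disperser. Let $V$ be a set whose size is the least power of 4 with $|V|M\ge k/\xi$. Then $A:=|V|2^{\nu-t}\le kt^{O(1)}$.

Encode $j$ by Lemma 3(a), with coordinate set $V\times[M]$. A position is a pair $x=(x_1,x_2)\in V\times\{0,1\}^\nu$. The extractor's output on $x_2$ selects $\lfloor\nu/12\rfloor$ permutations from Lemma 3(d), which move $x_1$ to a point $x_1'$. The disperser maps $x_2$ to some $x_2'$. The symbol $C_x(j)$ lists the code bits at $(x_1',x_2')$ for all pairs of seeds.

It suffices to show that any $A$ positions read a $1-4\xi$ fraction of the coordinates. Delete the positions whose $x_1$ occurs fewer than $2^{\nu-t-1}$ times. At least $A/2$ positions remain. Choose one of them, and an extractor seed, at random.

Given $x_1$, the sequence of permutations is $\xi$-close to uniform. Each value of $x_1$ has probability at most $2^{t+1}/|V|$. Hence the distance of $x_1'$ from uniform is at most $\xi+0.9^{\lfloor\nu/12\rfloor}2^{(t+1)/2}\le2\xi$.

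For each seed, $(x_1,x_2)\mapsto(x_1',x_2)$ is a bijection. So each value of $(x_1',x_2)$ has probability at most $2/A$. Call $v\in V$ *light* if fewer than $\xi2^{\nu-t-1}$ values of $x_2$ occur together with $x_1'=v$. The light points have total probability at most $\xi$, so they form at most a $3\xi$ fraction of $V$. For every other $v$, the disperser reaches a $1-\xi$ fraction of $\{v\}\times[M]$. ◀

▶ **Lemma 5** (prefix hashing). *For $k,t\ge2$ there are $F=2^{O(\sqrt{t\log t})}$ and linear maps $h:\mathbb F_2^k\to\mathbb F_2^t$, indexed by seeds $(v,z)$ and computable in time $poly(k,t)$. Here $z\in\{0,1\}^t$, and the number of values of $v$ is a power of two that is at most $kF$. For every $a\le t$:*

1. *The first $a$ output bits depend on the seed only through $v$ and the first $a$ bits of $z$.*
2. *For $j\ne j'$, the first $a$ bits of $h(j)$ and $h(j')$ agree with probability at most $F2^{-a}$.*

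**Proof.** Let $\log b=\lceil\sqrt{t\log t}\rceil$ and $U=\lceil t/\log b\rceil$. Apply Lemma 4 with $U\log b$ in place of $t$. Form a forest of depth $U$ with $A$ roots, in which the children of a node are indexed by $\mathbb F_b$. Give the internal nodes distinct positions of the code. For a leaf $(v_0,z_1,\dots,z_U)$, the $i$th digit of the hash value of $j$ is

$$C_{(v_0,z_1,\dots,z_{i-1})}(j)\,(z_i)\in\mathbb F_b.$$

Keep the first $t$ bits. Put $v=(v_0,z_1)$, and let $z$ be $(z_2,\dots,z_U)$ padded with unused bits. This gives the first property.

Let $n_i$ count the nodes of depth $i$ at which the first $i$ digits of $j$ and $j'$ agree. The two code symbols are equal at fewer than $A$ nodes. At any other node their difference is a nonzero polynomial, with at most $D-1$ roots. Thus $n_0=A$ and $n_{i+1}\le(D-1)n_i+bA$, which gives $n_i\le bAD^i$. Taking $i=\lfloor a/\log b\rfloor$, the collision probability is at most $n_i/(Ab^i)\le b^2D^U2^{-a}$. Both $b^2D^U$ and $Ab/k$ are at most $2^{O(\sqrt{t\log t})}$. ◀

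▶ **Lemma 6** (sampling with relative error). *Let $K,H\ge2$ be integers and $0<\tau,\beta\le1/2$. Put $g=\log(1/\tau)$ and $\lambda=\log(H/\beta)$. There is a family $W$ of subsets of $[K]$, divided into equal groups $W_\omega$ of size at least $2^H$, with*

$$\log|W|\le H+O\left(\lambda^{3/2}\sqrt{Hg}+\lambda^2g+\lambda\log\log K\right),$$

*and with the following property. If a pattern has $\pi:=\tau^{|R|}(1-\tau)^{|Z|}\ge2^{-H}$, then $\mu_{W_\omega}(R,Z)=(1\pm\beta)\pi$ for all but a $\beta$ fraction of the groups. Membership in a row is computable in time $poly(H,g,\lambda,\log K)$.*

**Proof.** We prove the property with $O(\beta)$ in place of $\beta$, for small $\beta$. Rescaling $\beta$ then gives the lemma.

Give the elements of $R$ weight $g$ and those of $Z$ weight $-\log(1-\tau)$. The weights lie in $[\tau,g]$ and sum to at most $H$. So $|R|\le H$ and $|R|+|Z|\le H/\tau$. Let $L$ be the least power of two with $L\ge H^2/\beta^2$, and let $w$ be least with $2^w\ge LH^2\lceil\log K\rceil/(\tau^2\beta)$. Rounding $\tau$ down to a multiple of $2^{-w}$ changes $\pi$ by a factor $1\pm O(\beta)$. After increasing $H$ by one, we may therefore fix $I\subseteq\mathbb F_{2^w}$ of density exactly $\tau$.

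*Distributing the coordinates.* Name $j\in[K]$ by $j(\zeta)$, for a random $\zeta\in\mathbb F_{2^w}$. Evaluate a random polynomial of degree less than $t$ at the name, where $t=O(\lambda)$ is even and $2^t\ge L/\beta$. The first $\log L$ bits of the value assign $j$ to a leaf of a complete binary tree with $L$ leaves. Let $z_c$ be the number of elements of $Z$ at leaf $c$, and put $\xi_c=\binom{z_c}2\tau^2$. With probability $1-O(\beta)$ all of the following hold.

- The elements of $R\cup Z$ have distinct names, and those of $R$ have distinct leaves. This is a union bound.
- $\sum_c\xi_c\le\beta$. This is Markov's inequality, as the mean is $O(\beta^2)$ when the names are distinct.
- The weight $H_v$ below each node $v$ of depth $i$ is at most $2^{-i}H+\sigma$, where $\sigma=2\sqrt{tHg+t^2g^2}$. This is Lemma 3(e), applied to the weights divided by $g$.

Fix such an outcome.

*Generating a row.* Put $\theta=\beta/L$, $\sigma'=\lceil\sigma+3w+3\log(1/\theta)\rceil$ and $m_i=\lceil2^{-i}H\rceil+\sigma'$. Then $c_i:=2m_{i+1}-m_i$ is $\sigma'$ or $\sigma'+1$. A node of depth $i$ receives a string $x$ of $m_i$ bits and hands the two halves of $(x,G_i(x))$ to its children. Here $G_i(x)$ consists of the first $c_i$ bits of $u_i\,x(\zeta_i)+u_i'$. The elements $u_i,u_i',\zeta_i$ are chosen at random, once per level, in the smallest binary field of size at least $2^{c_i}m_i\theta^{-3}$. Each $G_i(x)$ is uniform. For $x\ne x'$, each value of $(G_i(x),G_i(x'))$ has probability at most $(1+\theta^3)2^{-2c_i}$.

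A leaf reads its first $3w$ bits as a polynomial of degree at most 2 over $\mathbb F_{2^w}$. It puts one of its coordinates in the row if the value at that coordinate's name lies in $I$. The index $\omega$ consists of all the random choices above, and $W_\omega$ has one row for each string at the root. The bounds on size and time follow.

*Analysis.* Call a string *good* at a node if it gives the required value to every pattern element below that node. The bits produced at a leaf $c$ are 3-wise independent. Let $r_c\le1$ count the elements of $R$ there. By the Bonferroni inequalities, both the density of good strings and $2^{-H_c}$ lie between

$$\tau^{r_c}(1-z_c\tau)\quad\text{and}\quad\tau^{r_c}(1-z_c\tau+\xi_c).$$

Since $\xi_c\le\beta$, we have $z_c\tau\le1/2$. So the density is $(1\pm2\xi_c)2^{-H_c}$.

Now expose the functions $G_i$ from the bottom up. We claim that the density at each internal node is within a factor $1\pm\theta$ of the product of its children's densities. Suppose this holds at all levels below a node $v$ of depth $i$. That product is then $(1\pm O(\beta))2^{-H_v}$. The number $X$ of good strings at $v$ has expectation $2^{m_i}$ times the product, so $EX\ge\theta^{-3}/4$. Also $\mathrm{Var}\,X\le EX+\theta^3(EX)^2$. By Chebyshev's inequality, the claim fails at $v$ with probability at most $5\theta$.

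There are fewer than $L$ internal nodes. So with probability at least $1-5\beta$, the density at the root is $(1\pm O(\beta))\pi$. ◀

**The common format.** Both constructions accept a list of *labels*. These are linear maps $\psi_0,\dots,\psi_{L-1}$ on $\mathbb F_2^k$, with a range of size $s^{O(1)}$, computable in time $poly(k,\log N)$. Their number $L\le ks\Psi$ is a power of two. The labels matter only for decoding, and are chosen in Section 5.

Suppose a construction uses a hash $h$ with $L'$ seeds. A *seed* of the construction is an integer $0\le y<\max(L,L')$. It selects hash seed $y\bmod L'$ and label $y\bmod L$. Each of these is uniform when $y$ is, and we never need them to be independent. Define

$$\phi_y(j)=(h(j),\psi_{y\bmod L}(j)),$$

and identify the codomain with $[K]$. We specify families $\mathcal A_y$ of subsets of $[K]$, all of the same size. The final family consists of the rows $\phi_y^{-1}(a)$, for all $y$ and all $a\in\mathcal A_y$.

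### 3.2 First Construction

Let $s<(r/\delta)^6$, and let $\Lambda$ be any given number with $2rs\le\Lambda\le s^{O(1)}$. Use Lemma 5 with $t=O(\log s)$ such that $F2^{-t}\le\delta/\Lambda^2$. Then $K=s^{O(1)}$, and

$$\Pr_y[\phi_y\text{ is not injective on }V]\le\delta\quad\text{whenever }|V|\le\Lambda.\tag{2}$$

Let every $\mathcal A_y$ be the family $W$ of Lemma 6 with

$$\tau=\rho,\qquad\beta=\frac\delta{16}K^{-\log(8s)},\qquad H=\left\lceil\log\frac1{\rho\beta p}\right\rceil.$$

▶ **Theorem 7.** *For $s<(r/\delta)^6$, the first construction is tight and strongly explicit, and has at most $N\Psi\log n$ rows.*

**Proof.** If $|R|\le r$ and $|Z|\le s$, then $\pi=\rho^{|R|}(1-\rho)^{|Z|}\ge p/2$. If also $|R|<r$ or $|Z|<s$, then $\pi\ge p$, because $\rho\le1/2$. By (2) and Lemma 6, the pattern has mass at least $(1-\delta)(1-\beta)^2\pi\ge(1-2\delta)\pi$.

In this range $\log s=O(\log 2r)$. Hence $g=O(\log2r)$, $\lambda=O(\log^22r)$ and $H=\log(1/p)+O(\log^22r)=O(r\log2r)$. So $|W|\le\Psi/p$, and there are at most $k\Psi$ seeds. Strong explicitness follows from Lemmas 5 and 6. ◀

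### 3.3 Second Construction

Let $s\ge(r/\delta)^6$. Let $q$ be the largest power of two with $q\le\delta s/r^2$, and put $\tau=q\rho$ and $\gamma=\delta/r^3$. Then $\delta/(4r)\le\tau\le\delta/r$.

Apply Lemma 5 with $t=4\lceil\log s\rceil$, and put $w=\lceil\log(F/\gamma)\rceil$. Since $\delta$ is small, $s$ is large enough that $F\le s^{1/6}$. Hence $2^w\le s^{2/3}\le q$. Keep only the first $\lceil\log s\rceil+3w$ bits of $h$ and of $z$, as the first property of the lemma permits. Again $K=s^{O(1)}$.

Write $\log q=w_1+\dots+w_u$ with $w_1=\dots=w_{u-1}=w\le w_u<2w$. Cut consecutive pieces $h_0,h_1,\dots,h_u$, of lengths $w,w_1,\dots,w_u$, from the start of $h$. For two distinct variables,

$$\Pr[h_0\text{ agrees}]\le\gamma,\qquad\Pr[h_0,\dots,h_u\text{ agree}]\le\gamma/q,\qquad\Pr[h\text{ agrees}]\le\gamma/s.\tag{3}$$

Let $\zeta_i$ be the $w_i$ bits of $z$ that follow position $w+w_1+\dots+w_i$. Since the $w_i$ are nondecreasing, we have the following fact.

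$(*)$ *The string $\zeta_i$ is uniform and independent of the maps $h_0,\dots,h_i$ together with $\zeta_1,\dots,\zeta_{i-1}$.*

For $x\in[K]$, denote the corresponding pieces by $x_0,\dots,x_u$. Let $P=(P_1,\dots,P_u)$, where $P_i$ is a polynomial of degree less than $r$ over $\mathbb F_{2^{w_i}}$. There are $q^r$ such tuples. Define the *block*

$$O_{y,P}=\{x\in[K]:\ x_i=P_i(x_0)+\zeta_ix_0^r\ \text{ for }i=1,\dots,u\},$$

where $x_0$ is padded with zeros to length $w_i$. Take $W$ from Lemma 6 with bias $\tau$, $\beta=\delta$ and $H=\lceil\log(\tau^{-r}e^{r+2})\rceil$. The family $\mathcal A_y$ consists of the rows $O_{y,P}\cap a$, for all $P$ and all $a\in W$.

For the analysis, fix a set $R$ of exactly $r$ variables and a disjoint set $V$ of at most $rs$ variables. Fix also a list of at most $s$ elements of $V$, with repetitions allowed. Let $\mathcal E$ be the event that $h_0$ is injective on $R$ and $h(R)\cap h(V)=\emptyset$. On $\mathcal E$, interpolation shows that exactly one tuple $P$ gives a block containing $\phi_y(R)$. Call this block $O_y$, and let $X_y$ count the list entries that $\phi_y$ maps into it. Put $\chi=-\ln(1-\tau)$ and

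$$\pi_y=(1-\delta)^3\rho^re^{-r}\max(0,\,1+r-\chi X_y)$$

on $\mathcal E$. Outside $\mathcal E$ put $\pi_y=0$.

▶ **Lemma 8.** *We have $\pi_y\le2rp$ and $E[\pi_y]\ge(1-11\delta)p$. If $\pi_y>0$, then every pattern $(R',Z')$ in $[K]$ with $|R'|\le r$ and $|Z'|\le X_y+1$ satisfies $q^{-r}\mu_W(R',Z')\ge\pi_y$.*

**Proof.** The upper bound follows from (1). If $\pi_y>0$, then $\chi(X_y+1)\le r+2$, so Lemma 6 applies and gives

$$\mu_W(R',Z')\ge(1-\delta)^2\tau^r(1-\tau)e^{-\chi X_y}.$$

The last claim now follows from $\tau\le\delta$ and $e^{-x}\ge e^{-r}(1+r-x)$.

For the expectation, we show that every $j\notin R$ satisfies

$$\Pr[\mathcal E\text{ and }\phi_y(j)\in O_y]\le(1+r\gamma)/q.\tag{4}$$

Here we use only that $h_0$ is injective on $R$, which is enough to define $O_y$. If $h_0(j)=h_0(l)$ for some $l\in R$, then $\phi_y(j)\in O_y$ forces $j$ and $l$ to agree on $h_0,\dots,h_u$. By (3), this contributes at most $r\gamma/q$.

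Otherwise, let $I_i$ be the polynomial of degree less than $r$ with $I_i(h_0(l))=h_i(l)$ for all $l\in R$. The $i$th equation of $O_y$ reads

$$h_i(j)=I_i(h_0(j))+\zeta_i\prod_{l\in R}\bigl(h_0(j)-h_0(l)\bigr).$$

The product is nonzero. By $(*)$, given $h_0$ and the earlier equations, this equation holds with probability exactly $2^{-w_i}$. So this case contributes at most $1/q$, which proves (4).

By (3), $\Pr[\mathcal E]\ge1-2\delta/r$. Also $\chi s/q\le\rho s(1+\tau)\le r+\delta$. Hence

$$E\left[1_{\mathcal E}(1+r-\chi X_y)\right]\ge(1+r)(1-2\delta/r)-(r+\delta)(1+\delta/r^2)\ge1-7\delta.$$

Finally, $\rho^re^{-r}\ge(1-\delta)p$ by (1). ◀

▶ **Theorem 9.** *For $s\ge(r/\delta)^6$, the second construction is tight and strongly explicit, and has at most $N\Psi\log n$ rows.*

**Proof.** Take a pattern with $|R|\le r$ and $|Z|\le s$, and enlarge $R$ outside $Z$ to size $r$. Use $Z$ both as $V$ and as the list. If $\pi_y>0$ and $a\in W$ matches $(\phi_y(R),\phi_y(Z)\cap O_y)$, then the preimage of $O_y\cap a$ matches $(R,Z)$. By Lemma 8, the pattern has mass at least $E[\pi_y]\ge(1-\epsilon/2)p$.

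There are at most $\max(L,2kFs2^{3w})\le ks\Psi$ seeds. In Lemma 6 we have $g,\lambda=O(\log2r)$ and $H=O(r\log2r)$. Thus $|\mathcal A_y|\le q^r2^H\Psi\le\Psi/p$ by (1), and $s/p\le N\Psi$. To compute a bit of a row, we evaluate $\phi_y$, check the $u$ equations and test membership in one row of $W$. ◀

Applying the two theorems with $s+1$ in place of $s$, and with a single constant label, gives the following. By the averaging in Lemma 1, its density is asymptotically optimal for large $n$.

▶ **Corollary 10.** *For fixed $\epsilon>0$ there is a strongly explicit $(s,r)$-DCFF on $n$ points with density $(1-\epsilon)r^rs^s/d^d$ and at most $N\Psi\log n$ rows.*

## 4 Using a DCFF Directly: Selecting among Candidates

From now on $\alpha=(1-\epsilon)p/2$. Let $\alpha^+$ and $\alpha^-$ be the masses of the queries wrongly answered 1 and wrongly answered 0, so $\alpha^++\alpha^-\le\alpha$. The *score* of a set is the mass of the queries that contain it and are answered 0.

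The direct algorithm of [1] compares such counts with a threshold. We add a ranking step, which lets us reach $p/2$.

▶ **Lemma 11.** *Let the queries form a tight family. Let $\mathcal C$ be a collection of sets of size at most $r$ that includes every term of $f$. Among the members of $\mathcal C$ with score at most $\alpha$, take the inclusion-minimal ones. If there are more than $s$, keep the $s$ with the lowest scores. The result is exactly the set of terms of $f$.*

**Proof.** An implicant has score at most $\alpha^-$. For a non-implicant $T$, choose from each term a variable outside $T$, and call the chosen set $Z$. Every query matching $(T,Z)$ has true answer 0. So the score of $T$ is at least $(1-\epsilon/2)p/2-\alpha^+>\alpha^-$. If $|T|<r$, or if $f$ has fewer than $s$ terms, the score is at least $(1-\epsilon/2)p-\alpha>\alpha$.

Thus every term is a minimal member. Any other minimal member is a non-implicant. It can occur only when $f$ has exactly $s$ terms, and then its score exceeds all of theirs. ◀

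It remains to find such a collection $\mathcal C$ without looking at all the variables.

## 5 An Error-Tolerant Reduction to a Small Universe

We say that a code is *$(\ell,\eta,\ell')$-recoverable* if there is an algorithm with the following behavior. It receives at most $\ell$ symbols for each position and outputs at most $\ell'$ messages. The output includes every message whose symbol is listed in at least an $\eta$ fraction of the positions.

The next lemma concerns the Parvaresh–Vardy code [21], with the analysis of [15]. We give the short proof to fix the parameters.

▶ **Lemma 12.** *Let $Q,b\ge2$ be powers of two. Suppose $\ell'=\lceil4\ell/\eta\rceil\le b^\kappa$ and $\nu b\kappa\le\eta Q/2$. There is an $\mathbb F_2$-linear code with message space $\mathbb F_Q^\nu$, with $Q$ positions and with alphabet $\mathbb F_Q^\kappa$, that is $(\ell,\eta,\ell')$-recoverable in time $poly(Q,\ell')$.*

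**Proof.** Fix an irreducible $E\in\mathbb F_Q[X]$ of degree $\nu$. A message is a polynomial $P$ of degree less than $\nu$. Put $P_i=P^{b^i}\bmod E$. The symbol at $x\in\mathbb F_Q$ is $(P_0(x),\dots,P_{\kappa-1}(x))$.

Let $M_i$ be the monomial in $Y_0,\dots,Y_{\kappa-1}$ whose exponents are the base-$b$ digits of $i$. Find a nonzero $G=\sum_{i<\ell'}G_i(X)M_i$, with $\deg G_i<\eta Q/2$, that vanishes at all listed pairs of a position and a symbol. This is possible because there are more than $\ell Q$ unknowns.

If $P$ has agreement $\eta$, then $G(X,P_0,\dots,P_{\kappa-1})$ has at least $\eta Q$ roots and degree less than $\eta Q$, so it is zero. Divide $G$ by the largest power of $E$ that divides it. Then $P$ is a root of the nonzero polynomial $\sum_i(G_i\bmod E)Y^i$ over the field $\mathbb F_Q[X]/(E)$. Output all its roots. ◀

We need an alphabet whose size does not depend on $k$, and a length that is linear in $k$.

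▶ **Lemma 13.** *Let $\ell\ge2$, $0<\eta\le1/4$ and $\Gamma=(\log\ell)/\eta$. There is a linear code on $\mathbb F_2^k$ with alphabet size $(\ell/\eta)^{O(1)}$, whose length is a power of two and at most $k\ell\Gamma^{O(1)}$. It is $(\ell,3\eta,O(\ell/\eta^4))$-recoverable in time $poly(k,\ell,1/\eta)$, and each symbol is computable in time $poly(k,\Gamma)$.*

**Proof.** Put $\ell_1=\lceil4\ell/\eta\rceil$, $\ell_2=\lceil2\ell_1/\eta^2\rceil$ and $\ell_3=\lceil4\ell_2/\eta\rceil$. We concatenate three codes.

*Outer code.* Use Lemma 12 with $b=2$, $\kappa=\lceil\log\ell_3\rceil$ and $\nu=\lceil k/\log Q\rceil$, where $Q$ is the least power of two with $Q\ge4\kappa\lceil k/\log Q\rceil/\eta$. Then $Q\log Q\le k\Gamma^{O(1)}$. This code is $(\ell_2,\eta,\ell_3)$-recoverable.

*Middle code.* An outer symbol is a tuple of $\kappa$ field elements. Encode each element by Lemma 4, with message length $\log Q$ and $t=\lceil\log\ell_2\rceil$, and join the results position by position. The length is at most $\ell\Gamma^{O(1)}\log Q$, and a symbol has $k'=\Gamma^{O(1)}$ bits.

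Suppose lists of size $\ell_1$ are given. Project them to the first $i$ components, and let $u$ be the number of $i$-tuples with agreement at least $\eta$. Count the ordered pairs of these tuples that have the same symbol at a random position. By Cauchy–Schwarz and Lemma 4,

$$\eta^2u^2/\ell_1\le u+u^22^{-t}.$$

So $u\le\ell_2$; this is the Johnson bound. We find these tuples for $i=1,\dots,\kappa$ in turn, by trying all $Q$ extensions of each tuple found in the previous step. The code is therefore $(\ell_1,\eta,\ell_2)$-recoverable.

*Inner code.* Use Lemma 12 with $\nu=k'$. Let $b$ be the least power of two that is at least $2k'\lceil\log\ell_1\rceil/\eta$, and take field size $b^2$ and $\lceil\log_b\ell_1\rceil$ components. This code is $(\ell,\eta,\ell_1)$-recoverable. It has length $\Gamma^{O(1)}$ and alphabet size at most $(b\ell_1)^2$.

Decode from the inside out. If a message has agreement $3\eta$, then at least a $2\eta$ fraction of its inner codewords have agreement $\eta$, and these are recovered. Hence at least an $\eta$ fraction of its middle codewords are recovered, and so is the message. ◀

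We now fix

$$J=rs\lceil\log(6s/\delta)\rceil,\qquad\Theta=\{i\delta p:0\le i\le\lceil2r/\delta\rceil\},\qquad\ell=rJ|\Theta|,\qquad\eta=\delta/r.$$

By (1), $J\ge s\ln(1/(\delta p))$. The labels of Section 3 are the coordinates of the code of Lemma 13 with these $\ell$ and $\eta$. They meet the requirements stated there. We take $\Lambda=\ell_3/\eta$, so that $2rs\le\Lambda\le s^{O(1)}$.

▶ **Theorem 14.** *Suppose we are given sets $\mathcal L_y\subseteq[K]$ of size at most $\ell$, such that each relevant variable $j$ has $\phi_y(j)\in\mathcal L_y$ for at least a $4\eta$ fraction of the seeds. Then in time $poly(N,\log n)$ we can find a set $\mathcal V$ of at most $\Lambda$ variables that contains all the relevant ones.*

**Proof.** Divide the seeds into runs of $L$ consecutive integers. Each run uses every label once. In each run, project the lists to the label component and apply Lemma 13. A relevant variable has agreement $3\eta$ in at least an $\eta$ fraction of the runs. Let $\mathcal V$ consist of the variables output in at least an $\eta$ fraction of the runs. There are at most $\ell_3/\eta$ of them. ◀

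## 6 The Efficient Error-Tolerant Algorithm

The queries of seed $y$ are queries on $\mathcal A_y$ to the function $f_y(a)=f(\phi_y^{-1}(a))$. This function equals 1 exactly when $a$ contains $\phi_y(M)$ for some term $M$ of $f$. In the next two lemmas, masses and scores are taken within $\mathcal A_y$. Write $\alpha_y=\alpha_y^++\alpha_y^-$ for the error mass there, so that $E[\alpha_y]\le\alpha$.

Given $\theta\in\Theta$, call $S\subseteq[K]$ *admissible* if $|S|\le r$ and its score is at most $\theta$. Call $\theta$ *right* for $y$ if $\alpha_y^-\le\theta\le\alpha_y^-+\delta p$. A right threshold exists whenever $\alpha_y\le2rp$, and it makes every $\phi_y(M)$ admissible.

The algorithm appears in Figure 1. Its two subroutines are described below.

> **Learn**
>
> 1. Use as queries the first construction if $s<(r/\delta)^6$, and the second otherwise.
> 2. For every seed $y$ and every $\theta\in\Theta$, run **Mine** (first construction) or **Cover** (second construction). Let $\mathcal L_y$ be the union of all the sets returned for $y$.
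> 3. Compute $\mathcal V$ by Theorem 14.
> 4. First construction: let $\mathcal C$ consist of the sets $\mathcal V\cap\phi_y^{-1}(S)$, where $\phi_y$ is injective on $\mathcal V$ and $S$ was returned for $y$. Second construction: let $\mathcal C$ consist of all subsets of $\mathcal V$ of size at most $r$.
> 5. Select the terms from $\mathcal C$ by Lemma 11.

**Figure 1** The learning algorithm.

The procedure **Cover** is greedy set cover. A set *covers* the rows that contain it. For $J$ steps, choose an admissible set that covers the most rows that are answered 1 and not yet covered. Return the chosen sets, or nothing if no set is admissible.

▶ **Lemma 15.** *In the second construction, **Cover** takes time $poly(N)$. For each term $T$ of $f$, we have $\phi_y(T)\subseteq\mathcal L_y$ for at least a $1/(8r)$ fraction of the seeds.*

**Proof.** Here $\log N=\Theta(r\log s)$, so the $s^{O(r)}$ subsets of $[K]$ of size at most $r$ can be enumerated in time $poly(N)$.

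Extend $T$ by dummy variables to a set $R$ of size $r$. Let $V$ consist of the relevant variables outside $T$. From each other term $M$ choose $z_M\in M\setminus T$, and apply Lemma 8 to the list of the $z_M$. The quantity $\pi_y-\alpha_y-\delta p$ is at most $2rp$ and has mean at least $p/4$. Hence

$$\pi_y>\alpha_y+\delta p\tag{5}$$

for at least a $1/(8r)$ fraction of the seeds. Fix such a seed and a right threshold.

The sets $\phi_y(M)$ are admissible, there are at most $s$ of them, and they cover all the rows answered 1 except for mass $\alpha_y^+$. So each greedy step multiplies the excess of the uncovered mass over $\alpha_y^+$, if positive, by at most $1-1/s$. At the end, the uncovered rows answered 1 have mass at most $\alpha_y^++\delta p$.

Consider the rows $O_y\cap a$ that contain $\phi_y(R)$ and no $\phi_y(z_M)$. They have mass at least $\pi_y$ by Lemma 8, and their true answer is 1. By (5), one of them is answered 1 and is covered by a chosen set $S$. Then $S\subseteq O_y$, and $S$ contains no $\phi_y(M)$ with $M\ne T$.

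Suppose that $S$ does not contain $\phi_y(T)$ either. At most $X_y+1$ terms have their whole image in $O_y$. Choose from each of these images an element outside $S$, and call the chosen set $Z'$. If $a\in W$ matches $(S,Z')$, then $O_y\cap a$ contains $S$ and has true answer 0. By Lemma 8 and (5), the score of $S$ is at least $\pi_y-\alpha_y^+>\theta$. This contradicts the admissibility of $S$. ◀

In the first construction $s^r$ need not be polynomial in $N$, so we cannot enumerate. The procedure **Mine** starts with an empty collection $\mathcal T$ and repeats the following $s$ times.

1. From each group $W_\omega$ select as many rows as possible, up to $\lceil p|W_\omega|\rceil$, that are answered 1 and contain no member of $\mathcal T$. If the selection has mass less than $p/4$, leave the loop.
2. Call a set *frequent* if it lies in at least a $1/(8s)$ fraction of the selected rows. List the frequent sets by extending them one element at a time, as in the Apriori algorithm [3].
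3. Add to $\mathcal T$ the sets that are inclusion-minimal among the frequent admissible sets.

It returns $\mathcal T$ if $|\mathcal T|\le s$, and nothing otherwise.

▶ **Lemma 16.** *In the first construction, **Mine** always takes time $poly(N)$. Suppose $\phi_y$ is injective on the relevant variables, $\alpha_y\le(1-\epsilon/2)p/2$, and $\theta$ is right. Then **Mine** returns exactly the sets $\phi_y(M)$, for the terms $M$ of $f$.*

**Proof.** *Running time.* Subsets of frequent sets are frequent, so it suffices to bound the number of frequent sets. We use dependent random choice (see [12]).

Let $r_1$ be least with $\rho^{r_1}\le\beta p$. Then $\rho^{r_1}\ge2^{-H}$ and $r_1\le H=O(\log N)$. Since $|W_\omega|\ge1/p$, at most a $2p$ fraction of each group is selected. Fix a set of size $r_1$. By Lemma 6, the selected rows containing it have mass at most $2\beta p$ in the exceptional groups and at most $2\beta p$ in the others. So they form at most a $16\beta\le K^{-\log(8s)}$ fraction of the selection. In particular, frequent sets have size less than $r_1$.

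Let $I$ be the intersection of $t=\lceil2r_1/\log(8s)\rceil$ independent random selected rows. Then

$$\Pr[|I|\ge r_1]\le K^{r_1}(16\beta)^t\le K^{-r_1}.$$

There are at most $K^{r_1}$ sets of size less than $r_1$. Hence $I$ contains at most $2^{r_1}+1$ frequent sets in expectation. Each frequent set lies in $I$ with probability at least $(8s)^{-t}\ge4^{-r_1}/(8s)$. So there are $O(s8^{r_1})=poly(N)$ frequent sets.

*Correctness.* By injectivity, the sets $\phi_y(M)$ are the terms of $f_y$. As in Lemma 11, a non-implicant of size at most $r$ has score at least $(1-\delta)p/2-\alpha_y^+>\theta$. So the admissible sets are exactly the implicants of size at most $r$. A term inside a frequent implicant is itself frequent, so only terms enter $\mathcal T$.

Suppose that a term $T$ is missing from $\mathcal T$. Choose from each member of $\mathcal T$ an element outside $T$, and call the chosen set $Z$. Then $|Z|\le s-1$. In all but a $\beta$ fraction of the groups, at least a $(1-\beta)p$ fraction of the rows match $(T,Z)$.

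Consider such a group, and let $\alpha_\omega$ be its error fraction. At least a $(1-\beta)p-\alpha_\omega$ fraction of its rows are selected and truly positive. Indeed, either the limit in step 1 is reached, or all the correctly answered matching rows are selected.

The truly positive selected rows therefore have mass at least $(1-\beta)^2p-p/2\ge p/4$, and the loop continues. Each of these rows contains a missing term, and the whole selection has mass at most $2p$. So some missing term is frequent and is added. After $s$ rounds no term is missing. ◀

We can now state and prove the main theorem.

▶ **Theorem 17.** *Fix $0<\epsilon<1$. For all $1\le r<s$ and $n\ge r+s$ there is a deterministic non-adaptive algorithm that exactly learns $s$-term $r$-MDNF from*

$$N\cdot2^{O\left(\sqrt r\log^4(2r)+\sqrt{\log s\log\log s}\right)}\log n$$

*queries, when any $(1-\epsilon)p/2$ fraction of the answers may be wrong. Each bit of each query is computable in time $poly(\log N,\log n)$, and the reduced DNF is computed from the answers in time $poly(N,\log n)$. If the queries are needed in full, they can be written out in time $N\Psi\,n\log n$.*

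**Proof.** We use the algorithm of Figure 1. Theorems 7 and 9 give the number of queries, tightness and strong explicitness. Each call in step 2 returns at most $J$ sets of size at most $r$, so $|\mathcal L_y|\le\ell$.

For the second construction, Lemma 15 gives the hypothesis of Theorem 14, since $1/(8r)\ge4\eta$. Thus $\mathcal C$ contains every term, and $|\mathcal C|\le s^{O(r)}=poly(N)$.

For the first construction, Markov's inequality gives $\alpha_y\le(1-\epsilon/2)p/2$ for at least an $\epsilon/2$ fraction of the seeds. By (2), Lemma 16 applies to at least an $\epsilon/2-\delta\ge4\eta$ fraction. So $\mathcal V$ contains all the relevant variables. Now (2) holds for every set of size at most $\Lambda$, including $\mathcal V$. Since $\epsilon/2-\delta>\delta$, one of the seeds to which Lemma 16 applies is injective on $\mathcal V$. That seed puts every term into $\mathcal C$.

In both cases Lemma 11 returns $f$. There are $poly(N)\log n$ seeds, queries and candidates. Scores are computed using strong explicitness, so all the steps take time $poly(N,\log n)$.

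Finally, each $\phi_y$ is linear. After computing it on a basis, we obtain its values on all the variables by a Gray code enumeration, at a cost of $poly(\log N)$ word operations each. Testing membership of a value in a row of $\mathcal A_y$ also costs $poly(\log N)$. This gives the last claim. ◀
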